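# Cancelling the leading statistical error of analog particle tracing Monte Carlo in smooth periodic backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a collisional medium, a particle scores many times in the same histogram bin, and the correlation between these scores inflates the variance. We ask whether this inflation can be removed. We consider the stationary kinetic equation for plasma edge neutrals on a periodic domain of dimension $d\le3$, with a smooth heterogeneous background in the diffusive scaling and a source bounded above and below. For bins at least one mean free path wide, we prove two results. First, importance sampling, splitting and Russian roulette, with nonnegative weights and collision scoring, improve the product of work and bin-averaged variance by at most a constant factor. Second, two exactly analog runs overcome this bound if their random number streams are attached to regions of space and mirrored between the runs. If one run has relative error of order $\delta\le1$, the error of their average is at most of order $\delta^{3/2}$ for $d\le2$ and $\delta^{7/5}$ for $d=3$, up to a logarithm, plus the error that independent collisions would give. The constants do not depend on the Knudsen number or the grid. On a fixed grid, a second coupling of two runs of $N$ particles has variance $O(N^{-1-1/(2d+2)})$ up to logarithms, uniformly over Knudsen numbers in $(0,1]$. Both pairs are unbiased and need no adjoint solution, particle sorting or communication between the runs.

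Keywords: kinetic equation, statistical error, correlated samples, antithetic variates, global variance reduction

## 1 Introduction

Neutral particles in the plasma edge of a fusion device are commonly simulated by tracing them from collision to collision. In steady state, their velocity distribution solves

$$
\underbrace{v\cdot\nabla_x f}_{\text{transport}}=\underbrace{S}_{\text{source}}-\underbrace{R_i f}_{\text{ionization}}+\underbrace{R_{cx}\Big(M(v\mid x)\int f\,dv'-f\Big)}_{\text{charge exchange}},
\tag{1}
$$

where $M$ is a Maxwellian with mean $u_p(x)$ and variance $\sigma_p^2(x)$. Quantities of interest (QoI) are estimated by counting collisions in the bins of a histogram.

Maes et al. [1] analyse such a count as a correlated binomial experiment. They find that, for short mean free paths, its variance lies far above the value for independent trials. One purpose of their variance predictors is to select and optimize analog and nonanalog methods. This raises the question of whether any particle tracing method avoids the penalty.

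The standard tools are importance sampling, splitting and Russian roulette. For a single QoI they can in principle give zero variance [2]. For a whole histogram, one uses global weight windows [3, 4]. Webber, Aristoff and Simpson [5] found the best asymptotic variance that splitting can reach for a scalar QoI, and Rovel et al. [6] decompose the variance of general weighted games into local contributions. Our lower bound starts from a decomposition of this kind.

Another approach is to correlate the samples. Scrambled nets [7] beat the Monte Carlo rate, but the dimension of the integral grows with the number of collisions. Array-RQMC [8] avoids this by advancing all particles together and sorting them at each step. Recent work gives fixed-horizon error rates for it [9] and applies it to rarefied gases [10].

The closest work to ours is that of Maginnis, West and Dullerud [11]. They drive two exact simulations of a lattice reaction network by antithetic Poisson processes and demonstrate large variance reductions. Beentjes [12] builds such processes from Poisson bridges. Attaching random instructions to sites goes back to Diaconis and Fulton [13], and deterministic instructions give the rotor walks studied in [14]. To our knowledge, none of these works gives a rate for continuous-space transport that is uniform in the number of collisions.

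In this paper, we answer the question for the smooth periodic backgrounds and bounded positive sources of Section 2. Let $\varepsilon$ be the Knudsen number and $h$ the bin width. Put

$$
G(s)=1\ \ (d=1),\qquad G(s)=\log(e/s)\ \ (d=2),\qquad G(s)=1/s\ \ (d=3),
$$

and $\delta^2=G(h)/N$. Let $\theta=1/2$ for $d\le2$ and $\theta=2/5$ for $d=3$. For a work of order $N/\varepsilon^2$ collisions, we prove the following bounds on the bin-averaged relative variance.

| Method | Variance | Range |
|---|---|---|
| One analog run | $\asymp\delta^2$ | $\varepsilon\le h$ |
| Any weighted tracing method (Theorem 1) | $\ge c\,\delta^2$ | $\varepsilon\le h$ |
| Reflected pair (Theorem 2) | $\le C\big(\delta^{2+2\theta}\log(e/\delta)+\varepsilon^2/(Nh^d)\big)$ | $\varepsilon\le h$, $\delta\le1$ |
| Balanced pair (Theorem 3) | $\le C_hN^{-1-1/(2d+2)}(\log N)^{2d+3}$ | $\varepsilon\le1$, $N\ge3$ |

The term $\varepsilon^2/(Nh^d)$ is the order of the variance for independent trials.

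The upper bounds share one mechanism. Suppose that all particles colliding in a small box draw from the same random number stream. The error of the run is then close to a sum of contributions from fixed initial segments of the streams. A second run can cancel this sum even when its trajectories bear no resemblance to those of the first.

Section 2 describes the dynamics and the variance of one run. Section 3 proves the lower bound. Section 4 derives a variance expression for pairs of runs, which Sections 5 and 6 apply to the two couplings. Section 7 discusses implementation and scope, and Section 8 concludes. Supporting estimates are proved in the appendices.

## 2 Particle dynamics and QoI estimators

We write $\langle\cdot\rangle$ for expectation and $\mathbb V$ for variance. A subscript $x$ indicates a collision at $x$.

### 2.1 Assumptions on the background

Let $D=\mathbb R^d/\mathbb Z^d$ with $d\in\{1,2,3\}$. Fix smooth functions $r,\sigma,\kappa>0$, a smooth vector field $u$, and a probability density $\pi$ bounded above and away from zero. For $0<\varepsilon\le1$, set

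$$
R=R_i+R_{cx}=\frac r{\varepsilon^2},\qquad \sigma_p=\frac\sigma\varepsilon,\qquad u_p=u,\qquad \frac{R_i}R=\alpha:=1-e^{-\varepsilon^2\kappa}.
$$

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,r,\sigma,\kappa,u,\pi$ unless stated otherwise.

### 2.2 Analog particle tracing Monte Carlo

At a collision at $x$, we draw independently a standard normal vector $\xi$, a standard exponential variable $\eta$, and a Bernoulli variable $I$ with mean $\alpha(x)$. We compute

$$
\tilde v=\sigma(x)\xi+\varepsilon u(x),\qquad \int_0^\tau r(x+\varepsilon s\tilde v)\,ds=\eta,\qquad \zeta=\tau\tilde v,\qquad x'=x+\varepsilon\zeta .
\tag{2}
$$

If $I=1$, the particle is ionized. Otherwise its next collision is at $x'$.

A *run* consists of $N$ independent particles with collision points $x_{n,k}$. Birth counts as collision $k=0$, so that $S=(1-\alpha)\pi M$. The births may be stratified: we only require that their laws add up to $N\pi$.

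### 2.3 QoI estimation on a grid

For bounded $g$, the analog estimator and its mean are

$$
\hat Q[g]=\frac{\varepsilon^2}N\sum_{n,k}g(x_{n,k}),\qquad Q[g]=\varepsilon^2\int_D g\,\nu\,dx .
$$

Here $\nu=\pi+R\int f\,dv$ is the collision density per particle. The histogram has $J=h^{-d}$ cubic bins $D_j$, where $1/h\ge2$ is an integer. Bin $j$ corresponds to $g_j=h^{-d}\mathbf 1_{D_j}$.

### 2.4 The importance function

Define

$$
Pf(x)=\langle(1-I)f(x')\rangle_x=\int p(x,z)f(x+\varepsilon z)\,dz,\qquad A=\varepsilon^{-2}(1-P).
$$

Then $\nu=\sum_kP^{*k}\pi$. The importance function of $g$ is $\psi=A^{-1}g=\varepsilon^2\sum_kP^kg$. It is used only in the proofs.

We write $f^y=f(\cdot+y)$ and use the norms

$$
\|f\|_s^2=\sum_{q\in2\pi\mathbb Z^d}\Lambda_q^{2s}|\hat f(q)|^2,\qquad \Lambda_q^2=1+\min(|q|,1/\varepsilon)^2 .
$$

Thus $\|\cdot\|_0$ is the $L^2$ norm. Parseval's identity gives

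$$
\|f\|_{s+1}^2\asymp\|f\|_s^2+\varepsilon^{-2}\!\int_{|z|\le1}\!\|f^{\varepsilon z}-f\|_s^2\,dz,\qquad \|f^{\varepsilon z}-f\|_s\le\varepsilon(2+|z|)\|f\|_{s+1}.
\tag{3}
$$

We split $f=f_<+f_>$ into the frequencies $|q|\le1/\varepsilon$ and $|q|>1/\varepsilon$. Then $\|f_>\|_0\le\varepsilon^s\|f\|_s$ for $s\ge0$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *There are $c_0>0$ and a function $H\ge0$ on $\mathbb R^d$ with finite moments of all orders, both independent of $\varepsilon$, such that:*

1. *$p(x,z)\ge c$ for $|z|\le1$. For all $z$, $p(x,z)\le H(z)$ and $|p(x,z)-p(x+\varepsilon z,-z)|\le\varepsilon H(z)$.*
2. *$\langle e^{c_0(|\xi|+\eta)}f(\zeta)\rangle_x\le\int Hf\,dz$ for every $f\ge0$.*
3. *The kernel of $P^{d+1}$ on $D\times D$ is at most $C\varepsilon^{-d}$.*
4. *For each smooth $\chi$, $\|A^*\chi\|_\infty$ is bounded uniformly in $\varepsilon$.*

**Lemma 2.** *We have $\nu\asymp\varepsilon^{-2}$ and $A^{-1}1\asymp1$. For bounded $g$ and $\psi=A^{-1}g$,*

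$$
\|\psi\|_\infty\le C\|g\|_\infty,\qquad\|\psi\|_1\asymp\|g\|_{-1},\qquad\|\psi\|_2\le C\|g\|_0,
\tag{4}
$$

$$
\|\psi^y-\psi\|_1\le C\big(\|g^y-g\|_{-1}+|y|\,\|g\|_{-1}\big).
\tag{5}
$$

In particular, a run has on average $\asymp N/\varepsilon^2$ collisions. Also $Q[g_j]\asymp1$, so absolute and relative errors are comparable.

Let $\Delta_f=f(x')-f(x)$. Lemma 1(2) and (3) give

$$
\int_D\big\langle e^{c_0(|\xi|+\eta)}\Delta_f^2\big\rangle_x\,dx\le C\varepsilon^2\|f\|_1^2 .
\tag{6}
$$

For a kernel $m$, let $L_mf(x)=\varepsilon^{-2}\int m(x,z)(f(x+\varepsilon z)-f(x))\,dz$, so that $A=\varepsilon^{-2}\alpha-L_p$. The substitution $(x,z)\mapsto(x+\varepsilon z,-z)$ shows that

$$
\int\chi\,L_mf=\frac1{2\varepsilon^2}\iint\big[m(x,z)\chi(x)-m(x+\varepsilon z,-z)\chi(x+\varepsilon z)\big]\big(f(x+\varepsilon z)-f(x)\big)\,dz\,dx .
\tag{7}
$$

### 2.5 Variance of a single run

To each collision we attach the martingale increment $Z=(1-I)\psi(x')-P\psi(x)$. Since $\psi-P\psi=\varepsilon^2g$, telescoping along each trajectory gives

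$$
N\hat Q[g]=\sum_n\psi(x_{n,0})+\sum_{\text{collisions}}Z .
\tag{8}
$$

**Proposition 1.** *Let $G_\varepsilon(s)=G(s)+\varepsilon^2s^{-d}$ and let $B$ be a cube of side $s\le1$. If $|g|\le s^{-d}\mathbf 1_B$, then*

$$
N\,\mathbb V[\hat Q[g]]\asymp\|g\|_{-1}^2\le C\,G_\varepsilon(s).
$$

*For $g=s^{-d}\mathbf 1_B$, all three quantities are comparable.*

*Proof.* By (8), $N^2\mathbb V[\hat Q]=\mathbb V[\sum_n\psi(x_{n,0})]+N\int\nu\,\mathbb V_x[Z]$. The first term is at most $CN\|\psi\|_0^2$. Moreover,

$$
c\,\mathbb V_x[\psi(x')]+c\,\varepsilon^2\langle\psi(x')^2\rangle_x\le\mathbb V_x[Z]\le\langle\Delta_\psi^2\rangle_x+C\varepsilon^2\psi(x)^2 .
$$

By Lemma 1(1),

$$
\mathbb V_x[\psi(x')]\ge c\iint_{|z|,|z'|\le1}\big(\psi(x+\varepsilon z)-\psi(x+\varepsilon z')\big)^2dz\,dz',
$$

and $\int\langle\psi(x')^2\rangle_x\,dx\ge c\|\psi\|_0^2$. Hence (3) and (6) give $\int\mathbb V_x[Z]\asymp\varepsilon^2\|\psi\|_1^2$. The first relation follows from Lemma 2.

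Next, $\Lambda_q^{-2}\asymp(1+|q|^2)^{-1}+\varepsilon^2$. The upper bound follows by using $|\hat g|\le1$ for $|q|\le1/s$, together with $\|g\|_0^2\le s^{-d}$. For $g=s^{-d}\mathbf 1_B$ we have $|\hat g|\ge c$ for $|q|\le1/s$ and $\|g\|_0^2=s^{-d}$, which gives the lower bound. ∎

Note that $G_\varepsilon(s)\le2G(s)$ when $s\ge\varepsilon$.

**Remark 1.** Variances of order $G$ are familiar from density estimation for ergodic diffusions [15, 16]. A bin receives on average $\asymp Nh^d/\varepsilon^2$ collisions, so independent trials would give a relative variance of order $\varepsilon^2/(Nh^d)$. For $\varepsilon\le h$, correlation therefore costs a factor $G(h)h^d/\varepsilon^2\ge(h/\varepsilon)^2$.

## 3 A lower bound for nonanalog particle tracing Monte Carlo

A *weighted tracing method* maintains a finite population of particles $(x_i,w_i)$ with $w_i\ge0$. Its initial weighted empirical measure has mean $\pi$. It then performs operations of two kinds, each of which may depend on the entire history.

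- **Resampling.** The population is replaced by another one, preserving the conditional mean of the weighted empirical measure.
- **Move.** One particle $(x,w)$ scores $\varepsilon^2w\,g(x)$. It is replaced by $(x',w')$, where $\langle w'f(x')\mid\text{history}\rangle=wPf(x)$ for all bounded $f$.

Particles of weight zero are discarded. We require that the population almost surely dies out after finitely many operations, and that the total scores $\tilde Q[g_j]$ are unbiased. The work $\mathcal W$ is the expected number of moves, so resampling is free.

This class contains the analog method, source and flight biasing, survival weighting, weight windows and their adaptive versions. A method may use the exact solution.

**Theorem 1.** *Under the assumptions of Section 2, let $\varepsilon\le h$. Every weighted tracing method satisfies*

$$
\mathcal W\cdot\frac1J\sum_{j=1}^J\mathbb V[\tilde Q[g_j]]\ \ge\ c\,\frac{G(h)}{\varepsilon^2}.
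$$

*The analog method attains this bound up to a constant factor.*

*Proof.* The last statement follows from Proposition 1. Give $\mathbb R^J$ the inner product $\beta\cdot\beta'=J^{-1}\sum_j\beta_j\beta_j'$. Set

$$
\Psi=(A^{-1}g_j)_j,\qquad \Theta^2=(P|\Psi|)^2-|P\Psi|^2 .
$$

*Step 1: reduction to $\Theta$.* For bounded $g$, the score so far plus $\sum_iw_iA^{-1}g(x_i)$ is a martingale. For $g=1$ it is nonnegative and its limit has the right mean, so it is uniformly integrable. Up to the factor $\|g\|_\infty$, it dominates the martingale of any other $g$. All these martingales are therefore uniformly integrable, and all bounded scores are unbiased.

A move changes the vector martingale of $(g_j)_j$ by $w'\Psi(x')-wP\Psi(x)$. By Jensen's inequality, the conditional mean of $w'^2|\Psi(x')|^2$ is at least $(wP|\Psi|(x))^2$. The increment thus has conditional second moment at least $w^2\Theta(x)^2$. Orthogonality and the Cauchy–Schwarz inequality give

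$$
\mathcal W\cdot\frac1J\sum_j\mathbb V[\tilde Q[g_j]]\ge\Big\langle\sum_{\text{moves}}w\,\Theta(x)\Big\rangle^2=\Big(\int\nu\,\Theta\Big)^2\ge c\,\varepsilon^{-4}\Big(\int\Theta\Big)^2 .
\tag{9}
$$

It remains to show that $\int\Theta\ge c\,\varepsilon\sqrt{G(h)}$.

*Step 2: $|\Psi|\asymp1$.* The mean of the components of $\Psi$ is $\psi_0:=A^{-1}1\asymp1$, so $|\Psi|\ge c$.

For the upper bound, take $|\beta|=1$. Then $\psi=\beta\cdot\Psi$ equals $A^{-1}g_\beta$ with $g_\beta=\sum_j\beta_j\mathbf 1_{D_j}$. We have $\|g_\beta\|_0=1$ and $\|g_\beta\|_\infty\le h^{-d/2}$, and $\|\psi\|_2\le C$ by (4). Write

$$
\psi=\varepsilon^2\sum_{k=0}^dP^kg_\beta+P^{d+1}\psi_<+P^{d+1}\psi_> .
$$

The first term is bounded by $C\varepsilon^2h^{-d/2}\le C$. The second is bounded by Sobolev's inequality, since $d\le3$. By Lemma 1(3), the third is bounded by $C\varepsilon^{-d/2}\|\psi_>\|_0\le C\varepsilon^{2-d/2}$.

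*Step 3: $\Theta$ controls the direction of $\Psi$.* Put $F=\Psi/\psi_0$ and $[f]=\int_{|z|\le1}\|f^{\varepsilon z}-f\|_{L^1}\,dz$. Writing $\Psi_z=\Psi(x+\varepsilon z)$, we have

$$
\Theta(x)^2=\frac12\iint p(x,z)p(x,z')\,|\Psi_z||\Psi_{z'}|\,\Big|\frac{\Psi_z}{|\Psi_z|}-\frac{\Psi_{z'}}{|\Psi_{z'}|}\Big|^2dz\,dz' .
$$

The vector $F$ is $\Psi/|\Psi|$ divided by the mean of its components. That mean is at least $c$ by Step 2, so $F$ is a Lipschitz function of $\Psi/|\Psi|$. Restricting to $|z|,|z'|\le1$ and applying Jensen's inequality gives $\int\Theta\ge c[F]$.

We also need

$$
\|f^{\varepsilon z}-f\|_{L^1}\le C(1+|z|)[f]\qquad(z\in\mathbb R^d).
\tag{10}
$$

For $|z|\le\frac12$, write $z=z'+(z-z')$ and average the triangle inequality over $|z'|\le\frac12$. Longer shifts are sums of such shifts.

*Step 4: variation on the scale of the domain.* Let $g_\beta$ now be the indicator of the slab $0\le x_1<h\lfloor1/(2h)\rfloor$, whose width lies in $[\frac13,\frac12]$. Let $\varphi=\beta\cdot F$, with mean $\bar\varphi$, and let $\chi=\sin2\pi x_1$. Then $A((\varphi-\bar\varphi)\psi_0)=g_\beta-\bar\varphi$. Lemma 1(4) and (10) give

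$$
c\le\int(g_\beta-\bar\varphi)\chi=\int(\varphi-\bar\varphi)\psi_0\,A^*\chi\le C\|\varphi-\bar\varphi\|_{L^1}\le C[F]/\varepsilon .
\tag{11}
$$

This finishes the proof for $d=1$.

*Step 5: variation on smaller scales.* For $d=2,3$, let $y_j$ be the centre of $D_j$. Define $\Phi_j(x)=G(\max(h,|x-y_j|))$, using the distance on the torus. Then $\Phi_j=G(h)$ on $D_j$. Comparing sums with integrals gives

$$
|\Phi|\le C,\qquad|\nabla\Phi|^2\le\frac1J\sum_j\max(h,|x-y_j|)^{2-2d}\le C\,G(h).
$$

By (7), Lemma 1(1) and (10),

$$
G(h)=\int\Phi\cdot A\Psi\le C+C\varepsilon^{-1}\sqrt{G(h)}\,[\Psi].
$$

Finally, $[\Psi]\le C[F]+C[\psi_0]$, and $[\psi_0]\le C\varepsilon$ by (3) and (4). Hence $\varepsilon\sqrt{G(h)}\le C\varepsilon+C[F]\le C[F]$ by (11). Step 3 and (9) complete the proof. ∎

**Remark 2.** For one nonnegative QoI, $\Theta=0$, in agreement with the existence of zero-variance schemes. A weight can compensate for a change in the length of the importance vector, but not for a change in its direction.

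## 4 A variance expression for pairs of analog runs

### 4.1 Streams attached to boxes

A *stream* is a unit-rate Poisson process on $(0,\infty)$ with independent, identically distributed marks, together with a pointer that starts at zero. We use two kinds of reads:

- advance the pointer to the next point and return its mark;
- advance the pointer by a prescribed length and return the number of points passed.

A run uses finitely many streams, independent of each other and of the births. Its particles are traced one after another. The stream that is read depends on the position of the collision, and pointers are not reset between particles.

Each read is chosen using only the past. By the strong Markov property, the unread parts are always fresh independent streams, also at the end of the run. If the reads supply $(\xi,\eta,I)$ with the correct law, the run is therefore exactly an analog run.

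A *pair* consists of two such runs with the same rules and the same law, whose streams are coupled. The estimator $\bar Q=\frac12(\hat Q+\hat Q')$ is unbiased for every coupling.

### 4.2 The additive part of the error

For each stream $s$, choose a square-integrable function $f_s$ of its marks. Define

$$
W_s(t)=\sum_{\text{points in }(0,t]}f_s(\text{mark})-t\langle f_s\rangle,\qquad v_s=\langle f_s^2\rangle .
$$

Define $W_s'$ from the second run with the same $f_s$. Let $T_s$ be the final position of the pointer and $t_s=\langle T_s\rangle$. Let $\tilde Z$ be the change in $\sum_sW_s(\text{pointer of }s)$ during one collision.

**Proposition 2.** *For every pair and every choice of the $f_s$,*

$$
N^2\,\mathbb V[\bar Q[g]]\le8\,(V_{\rm birth}+V_{\rm loc}+V_{\rm ptr}+V_{\rm add}),
\tag{12}
$$

*where*

$$
\begin{aligned}
V_{\rm birth}&=\mathbb V\Big[\sum_n\psi(x_{n,0})\Big],& V_{\rm loc}&=N\int\nu\,\mathbb V_x[Z-\tilde Z]\,dx,\\
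V_{\rm ptr}&=\sum_sv_s\sqrt{\mathbb V[T_s]},& V_{\rm add}&=\mathbb V\Big[\sum_s\big(W_s(t_s)+W_s'(t_s)\big)\Big].
\end{aligned}
$$

*Proof.* The increments $\tilde Z$ add up to $\sum_sW_s(T_s)$. Hence (8) becomes

$$
N\hat Q=\sum_n\psi(x_{n,0})+\sum_{\text{collisions}}(Z-\tilde Z)+(E_+-E_-)+\sum_sW_s(t_s),
\tag{13}
$$

with

$$
E_+=\sum_s\big(W_s(T_s\vee t_s)-W_s(t_s)\big),\qquad E_-=\sum_s\big(W_s(t_s)-W_s(T_s\wedge t_s)\big).
$$

The second term in (13) is a martingale sum with second moment $V_{\rm loc}$.

A read that moves pointer $s$ from $t$ to $t'$ adds $W_s(t'\vee t_s)-W_s(t\vee t_s)$ to $E_+$. Both $W_s(t)$ and $W_s(t)^2-v_st$ are martingales. By optional stopping, the addition has conditional mean zero, and its conditional second moment is $v_s$ times the conditional mean of $(t'\vee t_s)-(t\vee t_s)$. Summing over the reads gives

$$
\langle E_+^2\rangle=\sum_sv_s\langle(T_s-t_s)^+\rangle .
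$$

The sum $E_-$ involves only unread parts of the streams. Given the run, its terms are independent and centred, so

$$
\langle E_-^2\rangle=\sum_sv_s\langle(t_s-T_s)^+\rangle .
$$

Thus $\langle(E_+-E_-)^2\rangle\le2V_{\rm ptr}$. Average (13) over the two runs, subtract the means, and apply the triangle inequality in $L^2$. This needs no joint information about the runs other than $V_{\rm add}$. ∎

**Remark 3.** Replacing a random number of terms by a fixed one is the idea of Anscombe's theorem [17]. Here the errors of different streams add in mean square, although their pointers are strongly dependent. This is what allows many more streams than particles.

### 4.3 Pointers and births

For $1/a\in\mathbb N$, let $\mathcal B_a$ be the partition of $D$ into cubic boxes of side $a$. We write $f_B$ for the average of a function $f$ over $B$, and $f^{[a]}=\sum_{B\in\mathcal B_a}f_B\mathbf 1_B$.

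Suppose that every collision in $B\in\mathcal B_a$, including an ionizing one, reads one mark from a stream belonging to $B$. Let $S_B$ be the number of collisions in $B$. The gaps between points are independent of the trajectories, so $\mathbb V[T_B]=\mathbb V[S_B]+\langle S_B\rangle$. Here $\mathbb V[S_B]$ is the variance of a correlated binomial experiment in the sense of [1], and it enters (12) only through its square root. Proposition 1 and Lemma 2 give

$$
t_B\le CN\varepsilon^{-2}a^d,\qquad\sqrt{\mathbb V[T_B]}\le C\varepsilon^{-2}a^d\sqrt{NG_\varepsilon(a)} .
\tag{14}
$$

We stratify the births on a partition $\mathcal B_b$ by residual sampling. Box $B$ receives $\lfloor N\pi(B)\rfloor$ particles drawn from $\pi(\cdot\mid B)$. The other particles are drawn independently from the normalized remainder of $N\pi$. This remainder has mass less than one in each box. Using $\psi^2\le2(\psi-\psi_B)^2+2\psi_B^2$ for it, we get

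$$
V_{\rm birth}\le CN\|\psi-\psi^{[b]}\|_0^2+2b^{-d}\|\psi\|_0^2 .
\tag{15}
$$

### 4.4 Mirrored Poisson processes

**Lemma 3.** *There is a coupling of two unit-rate Poisson processes $\Pi,\Pi'$ such that*

$$
\big\langle(\Pi(t)+\Pi'(t)-2t)^2\big\rangle\le C\log(2+t)\qquad\text{for all }t\ge0 .
$$

We call such processes *mirrored*. They are constructed in Appendix B. Because the bound holds for every $t$, the algorithms do not need to know the values $t_s$.

## 5 Removing the correlation penalty with a reflected pair

The *reflected pair* uses two partitions $\mathcal B_a$ and $\mathcal B_b$. Different streams are coupled independently.

- **Flights.** Each box of $\mathcal B_a$ has a stream with marks $(\xi,\eta)$, and every collision in the box reads one mark. The second run uses the same stream with each $\xi$ replaced by $-\xi$.
- **Ionization.** Each box of $\mathcal B_b$ has an unmarked stream. A collision at $x$ advances its pointer by $\varepsilon^2\kappa(x)$. If $Y$ points are passed, then $I=\min(Y,1)$. The two runs use mirrored processes.
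- **Births.** Both runs are stratified on $\mathcal B_b$.

**Theorem 2.** *Under the assumptions of Section 2, let $\varepsilon\le h$ and $\delta^2=G(h)/N\le1$. Put $\theta=1/2$ for $d\le2$ and $\theta=2/5$ for $d=3$, and choose*

$$
\frac1a=\Big\lfloor\frac1{\max(\varepsilon,h\delta^\theta)}\Big\rfloor,\qquad\frac1b=\Big\lfloor\frac1{\max(\varepsilon,\delta^\theta)}\Big\rfloor .
$$

*For every bin $j$ and every $g$ with $|g|\le g_j$, the reflected pair is unbiased and*

$$
\mathbb V[\bar Q[g]]\le C\Big(\delta^{2+2\theta}\log\frac e\delta+\frac{\varepsilon^2}{Nh^d}\Big).
$$

*Proof.* We have $\varepsilon\le a\le b$. By (4) and Proposition 1,

$$
\|\psi\|_1^2\le C\,G(h),\qquad\|\psi\|_2^2\le Ch^{-d}.
\tag{16}
$$

Let $\gamma=(\sigma/r)\nabla\psi_<$, so that $\|\gamma\|_0\le C\|\psi\|_1$. Poincaré's inequality on boxes and the bound on $\psi_>$ give

$$
\|\gamma-\gamma^{[a]}\|_0\le Ca\|\psi\|_2,\qquad\|\psi-\psi^{[b]}\|_0\le Cb\|\psi\|_1 .
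\tag{17}
$$

In Proposition 2, take $f_s=\varepsilon\eta\,\xi\cdot\gamma_B$ for the flight stream of $B\in\mathcal B_a$. Take $f_s=-\psi_B$ for the ionization stream of $B\in\mathcal B_b$.

*The local term.* Up to a function of $x$ alone,

$$
Z-\tilde Z=\big(\Delta_\psi-\varepsilon\eta\,\xi\cdot\gamma^{[a]}\big)-I\Delta_\psi+(Y-I)\psi+Y(\psi^{[b]}-\psi),
\tag{18}
$$

with all functions evaluated at $x$. Since $\langle Y^2\rangle\le C\varepsilon^2$ and $\langle(Y-I)^2\rangle\le C\varepsilon^4$, estimates (6) and (17) bound the integrated second moments of the last three terms by $C\varepsilon^2b^2\|\psi\|_1^2$.

We split the first term as

$$
\big(\Delta_\psi-\varepsilon\zeta\cdot\nabla\psi_<\big)+\varepsilon\Big(\zeta-\frac\sigma r\eta\xi\Big)\cdot\nabla\psi_<+\varepsilon\eta\,\xi\cdot(\gamma-\gamma^{[a]}).
$$

For each fixed $z$, Parseval's identity gives

$$
\|\psi^{\varepsilon z}-\psi-\varepsilon z\cdot\nabla\psi_<\|_0\le C\varepsilon^2(1+|z|^2)\|\psi\|_2 .
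$$

Integrating the square against $H$ shows that the first piece contributes at most $C\varepsilon^4\|\psi\|_2^2$.

By (2), $\tau\le C\eta$ and $|\tau-\eta/r(x)|\le C\varepsilon\eta^2|\tilde v|$. Hence

$$
|\zeta-(\sigma/r)\eta\xi|\le C\varepsilon(1+\eta)^2(1+|\xi|)^2,
$$

and the second piece contributes at most $C\varepsilon^4\|\psi\|_1^2$. The third contributes at most $C\varepsilon^2a^2\|\psi\|_2^2$ by (17). Multiplying by $N\nu\le CN\varepsilon^{-2}$, we obtain

$$
V_{\rm loc}\le CN\big(a^2\|\psi\|_2^2+b^2\|\psi\|_1^2\big).
$$

*The pointer term.* A flight stream has $v_s=2\varepsilon^2|\gamma_B|^2$, and its pointer obeys (14). An ionization stream has $v_s=\psi_B^2$ and $T_s=N\hat Q[\kappa\mathbf 1_B]$. Proposition 1 bounds the standard deviation of the latter by $Cb^d\sqrt{NG(b)}$. Since $G(b)\le G(a)$,

$$
V_{\rm ptr}\le C\sqrt{NG(a)}\Big(\sum_{B\in\mathcal B_a}a^d|\gamma_B|^2+\sum_{B\in\mathcal B_b}b^d\psi_B^2\Big)\le C\sqrt{NG(a)}\,\|\psi\|_1^2 .
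$$

*The additive term.* For a flight stream, $W_s'=-W_s$, so the two contributions cancel exactly. For an ionization stream, $t_s\le CNb^d$. Lemma 3 gives

$$
V_{\rm add}\le Cb^{-d}\log(2+Nb^d)\,\|\psi\|_0^2 .
$$

*Conclusion.* Insert these bounds and (15)–(17) into (12):

$$
\mathbb V[\bar Q]\le C\frac{a^2}{Nh^d}+C\delta^2\Big(b^2+\sqrt{\frac{G(a)}N}+\frac{\log(2+Nb^d)}{Nb^d}\Big).
$$

We have $a^2\le4(\varepsilon^2+h^2\delta^{2\theta})$, $b^2\le4(\varepsilon^2+\delta^{2\theta})$ and $h^{2-d}\le G(h)\le h^{-d}$. The terms containing $a^2$ and $b^2$ therefore satisfy the claimed bound.

Since $a\ge h\delta^\theta$, the square root is at most $\delta$ for $d=1$, at most $\delta\sqrt{\log(e/\delta)}$ for $d=2$, and at most $\delta^{4/5}$ for $d=3$. Finally, $Nb^d\ge\delta^{d\theta-2}\ge\delta^{-2\theta}$, and $t\mapsto\log(2+t)/t$ is decreasing. The last fraction is thus at most $C\delta^{2\theta}\log(e/\delta)$. ∎

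**Remark 4.** Theorems 1 and 2 separate the two kinds of method. For $\varepsilon\le h$, any weighted tracing method needs work at least $c\,G(h)\varepsilon^{-2}t^{-2}$ to reach a standard deviation $t\le1$ in every bin. The reflected pair needs at most

$$
C\big(Jt^{-2}+G(h)\,\varepsilon^{-2}\,t^{-2/(1+\theta)}\log(e/t)\big)
$$

collisions on average. The exponent $2/(1+\theta)$ is $4/3$ for $d\le2$ and $10/7$ for $d=3$. The coefficient of $t^{-2}$ no longer depends on the collision rate. The pair falls outside Theorem 1 because moves in the second run are not unbiased conditionally on the first.

## 6 Beating the Monte Carlo rate with a balanced pair

Reflection cancels only the part of the flight noise that is odd in $\xi$, so Theorem 2 retains a term of order $1/N$. We now cancel the remaining part too.

The *balanced pair* uses one partition $\mathcal B_a$, on which the births are also stratified. Each box has one stream with marks $(\xi,\eta,U)$, where $U$ is uniform on $[0,1]$. Every collision reads one mark and sets $I=\mathbf 1\{U\le\alpha(x)\}$.

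Let $\ell=\lceil\log^2N\rceil$ and tile $[-\ell,\ell]^d\times[0,\ell]$ by cubes of side $a$. Divide the marks of box $B$ into the following classes:

- the marks with $U\le\alpha_B$;
- for each cube, the marks with $U>\alpha_B$ and $(\xi,\eta)$ in that cube;
- all remaining marks.

For each class $\Gamma$, of probability $\lambda_\Gamma$, take an independent mirrored pair $(\Pi_\Gamma,\Pi'_\Gamma)$. The stream of the first run is the superposition of the processes $t\mapsto\Pi_\Gamma(\lambda_\Gamma t)$, with marks drawn independently from their conditional law on $\Gamma$. The second run uses $\Pi'_\Gamma$ in the same way. Both streams have the correct law.

**Theorem 3.** *Under the assumptions of Section 2, fix $h$ and choose $1/a=\lceil N^{1/(2d+2)}\rceil$. For all $N\ge3$, all $\varepsilon\in(0,1]$ and all bins $j$, the balanced pair is unbiased and*

$$
\mathbb V[\bar Q[g_j]]\le C_h\,N^{-1-\frac1{2d+2}}(\log N)^{2d+3},
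$$

*where $C_h$ does not depend on $\varepsilon$ or $N$.*

*Proof.* Constants in this proof may depend on $h$. By (4), $\|\psi\|_\infty+\|\psi\|_1\le C$. Since $\|g_j^y-g_j\|_0\le C|y|^{1/2}$, estimate (5) gives $\|\psi^y-\psi\|_1\le C|y|^{1/2}$ for $|y|\le1$. A mollification $\varphi$ of $\psi$ at scale $a$ therefore satisfies

$$
\|\psi-\varphi\|_1\le Ca^{1/2},\qquad\|\nabla\varphi\|_1\le Ca^{-1/2},\qquad\|\varphi\|_\infty\le C .
\tag{19}
$$

It follows that $\|\psi-\psi^{[a]}\|_0^2\le Ca$. By (15), $V_{\rm birth}\le C(Na+a^{-d})$.

*Approximation of one flight.* Regard $\Delta_\varphi$ as a function of $(x,\xi,\eta)$. Let $\tilde\Delta$ be its average, with respect to $dx$ and the law of $(\xi,\eta)$, on each product of a box and a cube. Put $\tilde\Delta=0$ outside the cubes.

Implicit differentiation of (2) bounds the first derivatives of $\zeta$ by a polynomial in $|\xi|+\eta$, uniformly in $\varepsilon$. Also,

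$$
|\nabla_{x,\xi,\eta}\Delta_\varphi|\le|\Delta_{\nabla\varphi}|+\varepsilon\,|\nabla_{x,\xi,\eta}\zeta|\,|\nabla\varphi(x')| .
$$

By (6), Lemma 1(2) and (19), the integrated second moment of this gradient is at most $C\varepsilon^2/a$.

On each product of a box and a cube, the normalized measure is a product of unimodal densities on intervals of length $a$. For such a density $m$, with distribution function $\mathcal F$, we have $\mathcal F(1-\mathcal F)\le am$. Hence

$$
\mathbb V[f]\le a\int f'^2\,\mathcal F(1-\mathcal F)\le a^2\int f'^2m .
$$

This Poincaré inequality tensorizes, so the squared error of $\tilde\Delta$ inside the cubes is at most $C\varepsilon^2a$. Outside the cubes, (6) bounds it by $C\varepsilon^2e^{-c_0\ell}\le C\varepsilon^2a$. Applying (6) also to $\psi-\varphi$, we obtain

$$
\int\langle(\Delta_\psi-\tilde\Delta)^2\rangle_x\,dx\le C\varepsilon^2a .
\tag{20}
$$

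*The local term.* For the stream of box $B$, put $\tilde I=\mathbf 1\{U\le\alpha_B\}$. Let $f_s$ be $(1-\tilde I)\tilde\Delta-\tilde I\psi_B$ minus its mean. This function is bounded by $C$ and constant on each class. Up to a function of $x$ alone,

$$
Z-\tilde Z=(\tilde I-I)\psi(x')+(1-\tilde I)(\Delta_\psi-\tilde\Delta)-\tilde I\,(\psi(x)-\psi_B).
$$

Here $\langle|\tilde I-I|\rangle_x\le C\varepsilon^2a$ and $\langle\tilde I\rangle\le C\varepsilon^2$. Together with (20), this gives $V_{\rm loc}\le CNa$.

*The pointer term.* Jensen's inequality and (6) give $\sum_sa^dv_s\le C\varepsilon^2$. By (14),

$$
V_{\rm ptr}\le C\sqrt{NG_\varepsilon(a)}\le C\sqrt{Na^{-d}} .
$$

*The additive term.* We have

$$
W_s(t)=\sum_\Gamma f_s(\Gamma)\big(\Pi_\Gamma(\lambda_\Gamma t)-\lambda_\Gamma t\big),
$$

and there are at most $Ca^{-2d-1}\ell^{d+1}$ classes in all. Use Lemma 3, the inequality $\log(2+t)\le\log(2+N)+t/N$, and (14):

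$$
V_{\rm add}\le Ca^{-2d-1}\ell^{d+1}\log N+\frac CN\sum_sv_st_s\le Ca^{-2d-1}(\log N)^{2d+3}.
$$

With our choice of $a$, all four terms in (12) are at most $CNa(\log N)^{2d+3}$. ∎

## 7 Important remarks

### 7.1 Implementation

In the reflected pair, the point positions of the flight streams never need to be generated. It is enough to keep one counter per box and to index a counter-based random number generator by the box and its counter. The second run uses the same seed and changes the sign of $\xi$. The balanced pair also has to merge the class processes, which adds a logarithmic cost per collision.

The two runs share only their seeds. Particles within one run do share pointers, which a parallel implementation must respect. Independent pairs give an ordinary empirical variance estimate.

### 7.2 Density, momentum and energy

Theorem 2 extends to scores $g_j(x)\,q(\tilde v)/r(x)$, where $q$ is a fixed polynomial in the scaled post-collisional velocity. The conditional mean of such a score is a function bounded by $Cg_j$, to which the theorem applies. The remainder is a martingale sum with variance at most $C\varepsilon^2/(Nh^d)$.

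### 7.3 Scope of the results

The three theorems concern stationary, smooth, periodic backgrounds in the diffusive scaling. They do not cover walls, or plasma flows comparable to the thermal speed as $\varepsilon\to0$. The proof of Proposition 2 uses neither smoothness nor periodicity, so it offers a starting point for those cases.

The constants depend on the background and the source. In deep-penetration problems, the constant factor allowed by Theorem 1 may be large. That theorem also does not cover other scoring rules, steps that replace many collisions at once, or control variates built from an approximate importance function [18].

We do not claim that the exponents in Theorems 2 and 3 are optimal. We have not tested the methods numerically.

## 8 Conclusions

For the backgrounds considered here, the variance inflation described in [1] cannot be removed by importance sampling, splitting or roulette with collision scoring. When the whole histogram is required and the bins are at least a mean free path wide, analog tracing is already optimal in that class up to a constant.

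The inflation can be removed by changing how random numbers are assigned to collisions. With streams attached to boxes, the error of an analog run is nearly additive, and one more analog run cancels the additive part. As $N$ grows, the reflected pair reaches the order of variance of independent trials. On a fixed grid, the balanced pair converges faster than the Monte Carlo rate, uniformly in the Knudsen number. Walls, strong flows and the optimal exponents remain open.

## Appendix A: Estimates for the transition kernel and the importance function

### A.1 Proof of Lemma 1

Let $\bar r(x,y)=\int_0^1r(x+sy)\,ds$. By (2), the density of $\zeta$ is

$$
\mathcal K(x,z;\varepsilon)=\int_0^\infty t^{-d}\,\mathcal N\big(z/t\mid\varepsilon u(x),\sigma^2(x)\big)\,r(x+\varepsilon z)\,e^{-t\bar r(x,\varepsilon z)}\,dt,
$$

and $p=e^{-\varepsilon^2\kappa}\mathcal K$. These formulas make sense for $|\varepsilon|\le1$. Both kernels are invariant under $(z,\varepsilon)\mapsto(-z,-\varepsilon)$.

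Differentiation in $(x,\varepsilon)$ produces factors bounded by polynomials in $t$ and $|z|/t$. Hence $\mathcal K$, $p$ and their derivatives up to order three are bounded by a function of the form

$$
H(z)=C\int_0^\infty t^{-d}e^{-c|z|^2/t^2-ct}\,dt .
$$

All moments of $H$ are finite. Polynomial factors in $|z|$ can be absorbed by changing $c$ and $C$.

The lower bound in (1) comes from $t\in[1,2]$. The difference bound follows from $p(x+\varepsilon z,-z;\varepsilon)=p(x+\varepsilon z,z;-\varepsilon)$ and the derivative bounds.

For (2), note that $|\xi|+\eta\le C(1+|z|/t+t)$ when $\tau=t$ and $\zeta=z$. The weight is therefore absorbed for small $c_0$.

For (3), $P$ is dominated by convolution with the periodization $H_\varepsilon$ of $\varepsilon^{-d}H(\cdot/\varepsilon)$. Minkowski's inequality gives

$$
\|H_\varepsilon\|_{L^{(d+1)/d}}\le C\int_0^\infty\big(1+(\varepsilon t)^{-d/(d+1)}\big)e^{-ct}\,dt\le C\varepsilon^{-d/(d+1)} .
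$$

Young's inequality bounds the $(d+1)$-fold convolution by $C\varepsilon^{-d}$.

For (4), write $P^*\chi(x)=\int p(x-\varepsilon z,z;\varepsilon)\chi(x-\varepsilon z)\,dz$. This expression is even in $\varepsilon$, equals $\chi(x)$ at $\varepsilon=0$, and has a bounded second derivative in $\varepsilon$. ∎

### A.2 Proof of Lemma 2

Since $P1=1-\alpha$ and $\alpha\asymp\varepsilon^2$, we have $A^{-1}1\asymp1$. This also gives the first bound in (4).

*A weight function.* We construct $\mu$ such that

$$
\mu\asymp1,\qquad A^*\mu\asymp1,\qquad\|\mu f\|_1\le C\|f\|_1 .
\tag{21}
$$

Let $K$ be the operator with kernel $\mathcal K$. For smooth $\chi$, Taylor expansion and evenness in $\varepsilon$ give

$$
K\chi=\chi+\varepsilon^2\mathcal L\chi+O(\varepsilon^3),\qquad K^*\chi=\chi+\varepsilon^2\mathcal L^*\chi+O(\varepsilon^3).
$$

Here $\mathcal L$ is $\sigma^2/r^2$ times the Laplacian, plus a smooth drift term. The coefficient in the second expansion is identified by duality.

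The nondegenerate diffusion on the torus generated by $\mathcal L$ has a smooth positive invariant density $\mu_0$. For $\mu=e^{\varepsilon^2\kappa}\mu_0$ we get $P^*\mu=K^*\mu_0$, so $A^*\mu=\kappa\mu_0+O(\varepsilon)$. This gives the first two properties in (21) for $\varepsilon\le\varepsilon_0$, with some fixed $\varepsilon_0>0$. The third follows from (3), since $\mu$ is uniformly Lipschitz.

For $\varepsilon>\varepsilon_0$, take $\mu=\varepsilon^2\sum_kP^{*k}1$. Then $A^*\mu=1$ and $\mu\ge\varepsilon_0^2$. The terms decay geometrically in $L^1$, so $\mu\le C$ by Lemma 1(1) and (3). In this range, $\|\cdot\|_1\asymp\|\cdot\|_0$, and (21) follows.

Since $\mu=\varepsilon^2\sum_kP^{*k}A^*\mu$ and $A^*\mu\asymp\pi$, positivity gives $\varepsilon^2\nu\asymp\mu\asymp1$.

*The energy estimate.* Expanding the square verifies

$$
\int\mu f\,Af=\frac1{2\varepsilon^2}\iint\mu(x)p(x,z)\big(f(x+\varepsilon z)-f(x)\big)^2dz\,dx+\frac12\int\big(\varepsilon^{-2}\alpha\mu+A^*\mu\big)f^2 .
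$$

The right side is at least $c\|f\|_1^2$ by Lemma 1(1) and (3). The left side is at most $C\|f\|_1\|Af\|_{-1}$ by (21). Hence

$$
\|f\|_1\le C\|Af\|_{-1}.
\tag{22}
$$

Now let $m$ satisfy $|m|\le CH$ and $|m(x,z)-m(x+\varepsilon z,-z)|\le C\varepsilon H(z)$. Then (7), (3) and the Cauchy–Schwarz inequality give

$$
\|L_mf\|_{-1}\le C\|f\|_1 .
\tag{23}
$$

With $m=p$, this is the reverse of (22). Thus $\|\psi\|_1\asymp\|g\|_{-1}$.

*Translations.* Let $A_y$ be the operator for the background shifted by $y$. The kernel $m=(p(x+y,z)-p(x,z))/|y|$ satisfies the conditions of (23), by the symmetry and derivative bounds of Section A.1. Since $\varepsilon^{-2}\alpha$ is uniformly Lipschitz,

$$
\|(A_y-A)f\|_{-1}\le C|y|\,\|f\|_1 .
$$

Applying (22) to $A(\psi^y-\psi)=g^y-g-(A_y-A)\psi^y$ proves (5).

For $y=\varepsilon z$ with $|z|\le1$, the right side of (5) is at most $C\varepsilon\|g\|_0$ by (3). The first relation in (3), with $s=1$, then gives $\|\psi\|_2\le C\|g\|_0$. ∎

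## Appendix B: Construction of mirrored Poisson processes

We use an antithetic version of the dyadic construction of Komlós, Major and Tusnády [19]; see also [11, 12].

We need the following case of a theorem of Rio [20]. Let $S_m$ be a sum of $m$ independent copies of a variable with variance $s^2>0$ and finite fourth moment. If $S_m$ is generated as a nondecreasing function of a standard normal variable $X$, then

$$
\big\langle(S_m-\langle S_m\rangle-s\sqrt m\,X)^2\big\rangle\le C\qquad\text{uniformly in }m .
\tag{24}
$$

This covers Poisson variables with integer mean and binomial variables with success probability $\frac12$.

*Proof of Lemma 3.* Divide the half-line into the blocks $(0,1],(1,2],(2,4],(4,8],\dots$ For a block of length $\lambda$, generate the two Poisson counts $m,m'$ as above from $X$ and $-X$. By (24), the block error $m+m'-2\lambda$ has bounded second moment.

Halve the intervals repeatedly until they have unit length. If an interval has counts $m,m'$, generate the counts $l,l'$ of its left half as binomial variables, using a fresh $X$ and $-X$. Finally, place the points uniformly in the unit intervals. Each process is a unit-rate Poisson process.

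The splitting error $l+l'-(m+m')/2$ is conditionally centred. By (24), its second moment is at most $C+C\langle(\sqrt m-\sqrt{m'})^2\rangle$. This is bounded, because $m$ and $m'$ are Poisson with the same mean $\lambda$, and $(\sqrt m-\sqrt\lambda)^2\le(m-\lambda)^2/\lambda$.

For integer $t$, the quantity $\Pi(t)+\Pi'(t)-2t$ is a linear combination of these errors with coefficients in $[0,1]$. Only the blocks meeting $(0,t]$ and the splittings of intervals with $t$ in their interior occur. There are $O(\log(2+t))$ such errors, and they are orthogonal. For noninteger $t$, the last incomplete unit interval adds a term with second moment at most $4$. ∎
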